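# The Memory Complexity of Recursive Fréchet Mean Computation on the Grassmannian

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive estimators of the Fréchet mean (FM) read each data point once and keep a small state. They are usually analyzed for independent samples. In this paper, we determine how large the state must be to return the FM of an arbitrary stream to accuracy $\varepsilon$. For data in a ball of radius less than $\pi/4$ in $Grass(p,n)$, $2\le p\le n-2$, the answer is $\Theta(\log^{\kappa}(1/\varepsilon))$ real registers, or $\Theta(\log^{\kappa+1}(1/\varepsilon))$ bits. Here $\kappa=2n-6$ for even $n$ and $\kappa=2n-4$ for odd $n$. The exponent is thus independent of $p$, although the manifold has dimension $p(n-p)$. The upper bounds are attained by averaging squared distances to fixed landmarks. The lower bounds hold for every continuous recursion and every randomized one-pass algorithm, respectively. We also find the exact exponents for spheres, rotation groups and positive definite matrices.

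## 1. Introduction

Image sets, videos and linear dynamical models are often represented by subspaces, and averaging them is a basic step in recognition and clustering [18]. The intrinsic average is the FM, the minimizer of the sum of squared geodesic distances. It is unique for data in a suitable ball [1] and is commonly found by gradient descent [2], which revisits all the data at every step.

In Euclidean space the mean can be updated exactly from the old mean and the new point. Sturm [17] carried this update to non-positively curved spaces and proved a law of large numbers. It has since been studied on positive definite matrices [13] and under upper curvature bounds (see [5]). Chakraborty and Vemuri [6] proposed it on the Grassmannian under the name GiFME. They note that curvature makes its output differ from the FM of the data actually seen. Their bound on this difference is the radius of the data set, which does not decrease as data accumulate.

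This raises the question of what a recursion must remember in order to reproduce the batch answer. The squared distance is analytic, so standard polynomial approximation [10] gives a state of size $O(\log^{\dim M}(1/\varepsilon))$ on a manifold $M$. This is the best earlier bound known to us. In the other direction, Balov [3] showed that the distance kernel of the sphere has infinite rank, and Kroshnin, Ma and Stepanov [16] studied the signature of squared distance matrices. Streaming lower bounds for exact Euclidean medians and clustering appear in [11].

We find the optimal memory, up to constant factors as $\varepsilon\to0$, on every curved real Grassmannian. The squared distance satisfies differential equations that can make the exponent far smaller than the dimension, and it satisfies an additional one when $n$ is even. For the matching lower bound, we continue the squared distance around a complex loop. This isolates a single principal angle, whose leading term is an algebraic function.

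Section 2 presents the estimator, the main theorem and its proof. Section 3 gives applications, and Section 4 concludes.

## 2. Recursive Fréchet means with bounded memory

### 2.1. Mathematical Preliminaries

Let $q=n-p$. By passing to orthogonal complements we assume $p\le q$. The geodesic distance on $Grass(p,n)$ is given by $d^2=\sum\theta_i^2$, where the $\theta_i$ are the principal angles. The sphere $S^{n-1}$ is locally isometric to $Grass(1,n)$. For matrices $g$ near the identity, put
$$f(g)=\operatorname{tr}\,(\log g)^2 .$$
For nearby points of the Grassmannian, the rotation group $SO(n)$ and the manifold $P_n$ of positive definite matrices, we have respectively
$$d^2(X,Y)=-\tfrac18 f(\sigma_X\sigma_Y),\qquad -f(X^{-1}Y),\qquad f(X^{-1}Y), \tag{1}$$
where $\sigma_X$ is the reflection in the subspace $X$. Throughout, $M$ is one of these manifolds, with $n\ge3$ ($n\ge2$ for $P_n$).

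Fix a closed ball $B\subset M$ with center $o$ and radius $0<\rho<\frac12\min(\mathrm{inj}\,M,\pi/\sqrt{\Lambda})$, where $\Lambda\ge0$ bounds the sectional curvature from above. This allows every $\rho<\pi/4$ on the Grassmannian and every $\rho$ on $P_n$. Positive constants $c,C$ and implied constants depend only on $M$ and $\rho$.

For a probability measure $\mu$ on $B$, let $F_\mu(x)=\int d^2(x,y)\,d\mu(y)$. We use the following facts [1, 2]. The ball $B$ is convex, and $d^2$ is analytic near $B\times B$. The function $F_\mu$ has a unique minimizer $x_\mu$, which lies in $B$ and is its only critical point there. Its Hessian at $x_\mu$ is positive definite; Carathéodory's theorem reduces this last statement to finitely supported $\mu$. Since the set of all $\mu$ is weakly compact, it follows that
$$F_\mu(x)-F_\mu(x_\mu)\ge c\,d^2(x,x_\mu)\qquad(x\in B). \tag{2}$$
The Fréchet function and the FM of a stream $X_1,\dots,X_N$ are those of its empirical measure.

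We measure memory in two ways.

* A *recursion with $m$ registers* has states $s_k=\Psi_k(s_{k-1},X_k)\in\mathbf R^m$, with $s_0$ fixed and each $\Psi_k$ continuous. Its output is any function of $(k,s_k)$. Let $\mathrm{Reg}(\varepsilon)$ be the least $m$ for which the output can be within $\varepsilon$ of the FM on every finite stream in $B$.
* A *one-pass algorithm with $S$ bits* knows $N$, may use randomness, and keeps $S$ bits between consecutive points. Let $\mathrm{Bit}(\varepsilon)$ be the least $S$ that suffices, for every $N$, to achieve error at most $\varepsilon$ with probability at least $2/3$ on each stream in $B$.

### 2.2. The Landmark Estimator

**Algorithm.** Fix landmarks $Z_1,\dots,Z_m\in B$ and continuous functions $c_1,\dots,c_m:B\to[-1,1]$. They are supplied by Lemma 1 below and do not depend on the data. Starting from $s_0=0$, set
$$s_{k,i}=s_{k-1,i}+\tfrac1k\big(d^2(Z_i,X_k)-s_{k-1,i}\big),\qquad M_k\in\arg\min_{x\in B}\sum_i c_i(x)\,s_{k,i}. \tag{3}$$
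Each update takes $m$ distance evaluations, and the state does not depend on the order of the stream.

**Theorem 1 (Optimal memory).** *Define $\kappa$ by the table*

| $M$ | $n$ even | $n$ odd |
|---|---|---|
| $Grass(p,n)$ with $2\le p\le n-2$, and $SO(n)$ | $2n-6$ | $2n-4$ |
| $Grass(1,n)$ and $S^{n-1}$ | $n-2$ | $n-1$ |
| $P_n$ | $2n-2$ | $2n-2$ |

*Then, as $\varepsilon\to0$,*
$$\mathrm{Reg}(\varepsilon)=\Theta\big(\log^{\kappa}(1/\varepsilon)\big),\qquad \mathrm{Bit}(\varepsilon)=\Theta\big(\log^{\kappa+1}(1/\varepsilon)\big).$$
*The estimator (3) attains the first bound.*

The theorem rests on a statement about the squared distance alone. For a continuous kernel $K$ on a product $X\times Y$ of compact sets, let $e_m(K;X\times Y)$ be its uniform distance from the kernels $\sum_{i\le m}u_i(x)v_i(y)$, with $u_i,v_i$ continuous and complex valued.

**Theorem 2 (Numerical rank).** *For all $m\ge1$,*
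$$\exp(-Cm^{1/\kappa})\le e_m(d^2;B\times B)\le C\exp(-cm^{1/\kappa}).$$

We deduce Theorem 1 from Theorem 2 in the next subsection. Theorem 2 is proved in Sections 2.4 and 2.5, using Lemma 1 but nothing else from Section 2.3.

### 2.3. Proof of Theorem 1

We need two lemmas. The first is the maximal volume principle of Goreinov and Tyrtyshnikov [9].

**Lemma 1.** *Write $e_m=e_m(K;X\times Y)$.*

*(a) There are $x_1,\dots,x_m\in X$ and continuous $c_i$ with $|c_i|\le1$, real if $K$ is real, such that*
$$\Big|K(x,y)-\sum_i c_i(x)K(x_i,y)\Big|\le(m+1)^2e_m\quad\text{on }X\times Y.$$

*(b) If $e_m>0$, some matrix $(K(x_i,y_j))$ of size $m+1$ has an inverse whose entries have modulus at most $1/e_m$.*

*Proof.* Let $D_m$ be the maximum of $|\det(K(x_i,y_j))|$ over matrices of size $m$, with $D_0=1$. Suppose $D_m>0$. Take a maximizer and solve $\sum_i c_i(x)K(x_i,y_j)=K(x,y_j)$. Cramer's rule gives $|c_i|\le1$. The error at $(x,y)$ is a bordered determinant divided by the original one, so it is at most $\eta=D_{m+1}/D_m$. In particular $e_m\le\eta$.

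If $\eta>0$, the inverse of a maximizer of size $m+1$ has entries bounded by $1/\eta$, which proves (b). The least singular value of that matrix is then at least $\eta/(m+1)$. It is also at most $(m+1)e_m$, which proves (a). If $D_m=0$, the same construction at the largest size with nonzero determinant is exact. ∎

The second lemma hides many numbers in the first half of a stream, so that the second half can retrieve any one of them.

**Lemma 2.** *Let $\varepsilon$ be small. There is an integer $r\ge c\log^\kappa(1/\varepsilon)$ with the following property. For every integer $L\ge1/\varepsilon$, there are streams $\mathcal A(u)$, continuous in $u\in[-\varepsilon^{3/4},\varepsilon^{3/4}]^r$, and streams $\mathcal B_1,\dots,\mathcal B_r$, all in $B$ and of length $rL$, such that $u_i$ is determined up to error $C\varepsilon$ by $i$ and any point within $\varepsilon$ of the FM of the concatenation $\mathcal A(u)\mathcal B_i$.*

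*Proof.* Use normal coordinates at $o$, and let $B'$ be the concentric ball of radius $\rho/4$. For $x,y\in B'$ and a coordinate index $l$, put
$$K((x,l),y)=\partial_{x_l}\big[d^2(x,y)-d^2(x,o)\big].$$
Integration along rays recovers $d^2(x,y)-d^2(x,o)-d^2(o,y)$. Hence $e_{r+1}(d^2;B'\times B')\le Ce_{r-1}(K)$. By Theorem 2 and Lemma 1(b), some matrix $A=(K((x_i,l_i),y_j))$ of size $r$ has an inverse with entries bounded by $\exp(Cr^{1/\kappa})$. Take $r=\lfloor c\log^\kappa(1/\varepsilon)\rfloor$ with $c$ so small that $r^2\exp(Cr^{1/\kappa})\le\varepsilon^{-1/4}$.

Set $w=A^{-1}u$ and
$$G=\sum_j w_j\big[d^2(\cdot,y_j)-d^2(\cdot,o)\big].$$
Then $\|w\|_1\le\varepsilon^{1/2}$, $\|G\|_{C^2}=O(\varepsilon^{1/2})$ and $\partial_{l_i}G(x_i)=u_i$.

The stream $\mathcal A(u)$ has $r$ blocks. Block $j$ consists of the $L$ points on the geodesic from $o$ to $y_j$ at parameters $L(\frac12+rw_j)-s$, clipped to $[0,1]$, for $s=0,\dots,L-1$. All but at most one of these points are endpoints. Let $v_i$ be the average of $Exp_{x_i}^{-1}$ over $\mathcal A(0)$. The stream $\mathcal B_i$ repeats the point $Exp_{x_i}(-v_i)$, which lies in $B$ because $|v_i|\le\rho/2$.

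Fix $i$, and let $F_u$ be the Fréchet function of $\mathcal A(u)\mathcal B_i$. Then $F_u=F_0+G/2+O(\varepsilon)$ in $C^1$. The point $x_i$ is critical for $F_0$, so it is the minimizer. If $x$ minimizes $F_u$, then (2) gives
$$c\,d^2(x,x_i)\le(F_0-F_u)(x)-(F_0-F_u)(x_i)\le C\varepsilon^{1/2}d(x,x_i).$$
Thus $d(x,x_i)=O(\varepsilon^{1/2})$. Since $dF_u(x)=0$,
$$-2\,\partial_{l_i}F_0(x)=\partial_{l_i}G(x)+O(\varepsilon)=u_i+O(\varepsilon).$$
The function $F_0$ does not depend on $u$, and moving $x$ by $\varepsilon$ changes the left side by $O(\varepsilon)$. ∎

*Proof of Theorem 1.* **Upper bounds.** Apply Lemma 1(a) to $d^2$ on $B\times B$, and use the resulting points as landmarks. The function minimized in (3) is then uniformly within $(m+1)^2e_m$ of the Fréchet function. By (2) and Theorem 2, $m=O(\log^\kappa(1/\varepsilon))$ registers give error at most $\varepsilon/2$.

Errors of $O(\varepsilon^3)$ in the registers change that function by $o(\varepsilon^2)$, so the error remains below $\varepsilon$. To use few bits, keep each point independently with probability $\min(1,\varepsilon^{-8}/N)$. Add up the squared distances from the kept points to each landmark, rounded to multiples of $\varepsilon^3$, and rescale at the end. By Chebyshev's inequality, all $m$ estimates have error $O(\varepsilon^3)$ with probability $1-O(m\varepsilon^2)$. With probability at least $0.9$, at most $10\varepsilon^{-8}$ points are kept. Each sum then fits in $O(\log(1/\varepsilon))$ bits.

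**Lower bounds.** We combine Lemma 2 with two standard arguments, the Borsuk–Ulam bound for continuous encodings [8] and the indexing bound for one-way communication [15].

Suppose a recursion has $m<r$ registers. Its state after $\mathcal A(u)$ is continuous in $u$. By the Borsuk–Ulam theorem, it takes the same value at two points $\pm u$ on the boundary of the cube. Choose $i$ with $|u_i|=\varepsilon^{3/4}$ and append $\mathcal B_i$. The two outputs coincide, so by Lemma 2 they cannot both have error at most $\varepsilon$. Hence $\mathrm{Reg}(\varepsilon)\ge r$.

Next, draw the $u_i$ independently and uniformly from a grid of $Q\ge c\varepsilon^{-1/4}$ points with spacing greater than $2C\varepsilon$. Let $W$ be the memory after $\mathcal A(u)$, and let $\omega$ be all the randomness of the algorithm. Continuing with $\mathcal B_i$ recovers $u_i$ with probability at least $2/3$. Independence and Fano's inequality give
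$$S\ge I(u;W\mid\omega)\ge\sum_i I(u_i;W\mid\omega)\ge r\big(\tfrac23\log_2Q-1\big)\ge c\log^{\kappa+1}(1/\varepsilon).\qquad∎$$

### 2.4. An upper bound on $e_m(d^2;B\times B)$

We first show that the choice of domain does not affect the exponent. Call a compact subset of a complex manifold *thick* if, in some holomorphic chart, it contains a nonempty open subset of the real coordinate space.

**Lemma 3.** *Let $K$ be holomorphic on a product $\mathcal X\times\mathcal Y$ of connected complex manifolds. Let $X,X'\subset\mathcal X$ and $Y,Y'\subset\mathcal Y$ be thick. There are $C,\gamma>0$, depending on these data, such that for all $m\ge1$,*
$$e_m(K;X\times Y)\le Cm^C\,e_m(K;X'\times Y')^\gamma .$$

*Proof.* The two-constants theorem [14] gives a relatively compact domain $\mathcal Y_0\subset\mathcal Y$ and $\gamma\in(0,1)$ such that every holomorphic $h$ on $\mathcal Y$ satisfies
$$\sup_Y|h|\le\big(\sup_{Y'}|h|\big)^\gamma\big(\sup_{\mathcal Y_0}|h|\big)^{1-\gamma}.$$
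Apply Lemma 1(a) on $X\times Y'$. For each $x$, the error is holomorphic in $y$ and bounded by $C(m+1)$ on $\mathcal Y_0$. The inequality therefore bounds $e_m(K;X\times Y)$ by $Cm^3e_m(K;X\times Y')^\gamma$. Repeat with the variables exchanged. ∎

The next lemma is the source of the dependence on parity. Write $\mathbf C^n=\mathbf C\oplus\mathbf C^{n-2}\oplus\mathbf C$, with quadratic form $2v_+v_-+v\cdot v$. The matrices
$$u(x)=\begin{pmatrix}1&-x^T&-\frac12x\cdot x\\0&I&x\\0&0&1\end{pmatrix},\qquad x\in\mathbf C^{n-2},$$
lie in $SO_n(\mathbf C)$ and satisfy $u(x)u(x')=u(x+x')$. Let $\Delta_x=\sum\partial_{x_j}^2$.

**Lemma 4.** *Let $n\ge4$ be even and $\ell=n/2-1$. Then $\Delta_x^\ell f(gu(x))=0$ for $g\in SO_n(\mathbf C)$ near $I$ and $x$ near $0$.*

*Proof.* We adapt the classical computation of the potential of an ellipsoid by confocal quadrics. By density, assume that the lower left entry of $g$ is nonzero. The Bruhat decomposition gives
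$$g=u(x')\,w\,u(x''),\qquad w=\begin{pmatrix}0&0&\beta\\0&R&0\\\beta^{-1}&0&0\end{pmatrix},\qquad R^TR=I,\quad\det R=-1.$$
After conjugating and translating $x$, it suffices to treat $g_x=u(x)w$, at points $x$ where its eigenvalues are near $1$.

Put $\zeta=\lambda+\lambda^{-1}$ and $A=R+R^{-1}$. The symmetric part of $R(\lambda-R)^{-1}+\frac12I$ is $\frac12(\lambda-\lambda^{-1})(\zeta-A)^{-1}$. Taking a Schur complement therefore gives
$$\det(\lambda-g_x)=(\lambda^2-1)\det(\lambda-R)\,Q,\qquad Q=1+\frac{x\cdot(\zeta-A)^{-1}x}{2\beta}. \tag{4}$$
The Laurent polynomial $\Pi=\lambda^{-\ell}\det(\lambda-R)$ satisfies $\Pi^2=\det(\zeta-A)$. Since $n$ is even and $\det R=-1$, it changes sign under $\lambda\mapsto1/\lambda$. Hence $\Pi=(\lambda-\lambda^{-1})\Pi_0(\zeta)$, where $\Pi_0$ is a polynomial of degree $\ell-1$.

Direct differentiation gives $\nabla_xQ\cdot\nabla_xQ=-\frac2\beta\partial_\zeta Q$ and $\Delta_xQ=\frac2\beta\,\partial_\zeta\Pi/\Pi$. Thus, for any function $\Phi$,
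$$\Delta_x\Phi(Q)=-\tfrac2\beta\,\Pi\,\partial_\zeta\big(\Phi'(Q)/\Pi\big). \tag{5}$$
Take a circle about $\lambda=1$, of radius less than $1/2$, that encloses the spectrum of $g_x$ and avoids that of $R$. By the argument principle and integration by parts,
$$\Delta_xf(g_x)=-\frac1{\pi i}\oint\frac{\log\lambda}{\lambda-\lambda^{-1}}\,\Delta_x\log Q\;d\zeta .$$
Applying (5) and integrating by parts $\ell$ times, we find that $\Delta_x^\ell f(g_x)$ is a constant multiple of
$$\oint\partial_\zeta^\ell(\Pi_0\log\lambda)\;\Pi^{-1}Q^{-\ell}\,d\zeta .$$
The first factor is rational in $\lambda$, because $\deg\Pi_0<\ell$. In $\mathbf C\setminus\{0\}$ it has poles only at $\pm1$, of order at most $2\ell-1$. By (4),
$$\Pi^{-1}Q^{-\ell}=\lambda^\ell(\lambda^2-1)^\ell\det(\lambda-R)^{\ell-1}\det(\lambda-g_x)^{-\ell}.$$
This vanishes at $-1$ to order at least $2\ell-1$, since $\Pi(-1)=0$. At $\lambda=0$ and $\lambda=\infty$, the integrand is $O(|\zeta|^{-\ell-1})\,d\zeta$. There are therefore no residues outside the circle, and the integral vanishes. ∎

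Let $G$ be $GL_n(\mathbf C)$ or $SO_n(\mathbf C)$, with Lie algebra $\mathfrak g$. Let $U_k$ be the space of left-invariant differential operators of order at most $k$. We count the derivatives of $f$ by the method of associated varieties [4].

**Lemma 5.** *We have $\dim U_kf=O(k^\kappa)$, where $\kappa=2n-2$ for $GL_n(\mathbf C)$, and $\kappa$ is the exponent of $SO(n)$ for $SO_n(\mathbf C)$.*

*Proof.* Identify $\mathfrak g$ with its dual by the trace form. The principal symbols of the operators that annihilate $f$ generate a homogeneous ideal. Let $V\subset\mathfrak g$ be its zero set. By the theory of Hilbert functions, $\dim U_kf=\Theta(k^{\dim V})$. Since $f(e^X)=\operatorname{tr}X^2$, the cone $V$ is stable under every automorphism of $\mathfrak g$ that preserves the trace form.

*Step 1: a first bound.* Near $I$, the function $f$ is a uniform limit of linear combinations of the $\operatorname{tr}g^j$. For $j\ge1$, Newton's identities give
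$$\operatorname{tr}g^j=\sum_b(-1)^{b-1}b\,\operatorname{tr}\big(g\mid S^{j-b}\mathbf C^n\otimes\Lambda^b\mathbf C^n\big).$$
So $f$ is annihilated by every operator that acts as zero on $\mathbf C[x_1,\dots,x_n]\otimes\Lambda\mathbf C^n$. Let $\mathcal D_k$ be the image of $U_k$ acting on polynomials alone. Its image on the tensor product lies in $\mathcal D_k\otimes\operatorname{End}(\Lambda\mathbf C^n)$. Hence $\dim U_kf\le4^n\dim\mathcal D_k$.

For $\mathfrak{gl}_n$, the generators are $x_i\partial_j$. Their $2\times2$ minors vanish modulo $\mathcal D_1$, and these equations define the matrices of rank at most one, of dimension $2n-1$. For $\mathfrak{so}_n$, the generators $x_i\partial_j-x_j\partial_i$ satisfy the Plücker relations. These define the skew matrices of rank at most two, of dimension $2n-3$. Thus $\dim V\le2n-1$ and $\dim V\le2n-3$, respectively.

*Step 2: $V$ consists of nilpotent matrices.* Let $z$ be a bi-invariant operator with $z1=0$. Harish-Chandra's formula [12, Ch. V] says that, on a Cartan subalgebra, $z$ acts on class functions as $\delta^{-1}\gamma_z(\partial)\,\delta$. Here $\delta=\sum_w\pm e^{w\varrho}$ is the Weyl denominator, and the polynomial $\gamma_z$ vanishes at every $w\varrho$.

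Now $\delta f$ is a sum of the exponentials $e^{w\varrho}$ with quadratic coefficients, and $\gamma_z(\partial)$ lowers the degree of each coefficient. So $z^3f=0$. Every homogeneous invariant polynomial of positive degree is the symbol of such a $z$, and these polynomials define the nilpotent cone. That cone is a finite union of orbits, each of even dimension [7]. The bounds improve to $2n-2$ and $2n-4$.

*Step 3: $\mathfrak{so}_n$ with $n$ even.* The operator in Lemma 4 has symbol proportional to $\langle Xe_+,Xe_+\rangle^\ell$, where $e_+$ is the first basis vector. By invariance, each $X\in V$ satisfies $\langle Xv,Xv\rangle=0$ for all null vectors $v$. So $X^2$ is scalar, and hence zero.

The square-zero orbits of rank $2s$ have dimension $2s(n-2s-1)$ [7]. For $s=1$ this is $2n-6$. If $V$ contains one with $s\ge2$, then $n\ge8$ and, being closed, $V$ contains one with $s=2$. For $n\ge10$, its dimension $4n-20$ contradicts Step 2. For $n=8$, triality carries it to the orbit of Jordan type $(3,1^5)$ [7], on which $X^2\ne0$. Hence $\dim V\le2n-6$. ∎

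*Proof of the upper bound in Theorem 2.* By Lemma 3, it suffices to work near $(o,o)$. The Taylor polynomial of $f(ge^X)$ of degree $k$ in $X$ is a kernel of rank at most $\dim U_kf$. Its error is $O(2^{-k})$ on a small fixed neighborhood. By (1), with $\sigma_X\sigma_Y=(\sigma_X\sigma_o)(\sigma_o\sigma_Y)$, Lemma 5 settles the first and third rows of the table.

On $S^{n-1}$, the Taylor polynomial of $d^2(x,y)$ in $x$ has $O(k^{n-1})$ terms, which suffices for odd $n$. Let $n$ be even. The radial Laplacian $\Delta=\partial_\theta^2+(n-2)\cot\theta\,\partial_\theta$ preserves $\mathbf R[\sin^{-2}\theta]$. For odd $j$, put $w_j=\theta\cos\theta\,\sin^{-j}\theta$. Modulo $\mathbf R[\sin^{-2}\theta]$,
$$\Delta\theta^2\equiv2(n-2)w_1,\qquad\Delta w_j\equiv j(j+3-n)\,w_{j+2}+(j-1)(n-1-j)\,w_j .$$
The recursion stops at $j=n-3$. So some nonzero polynomial in $\Delta$ maps $\theta^2$ into $\mathbf R[\sin^{-2}\theta]$. The image is smooth at $\theta=0$, hence constant, and one more $\Delta$ annihilates it.

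Thus $d^2(x,y)$ satisfies a nonzero linear differential equation in $x$, of some order $l$, that is independent of $y$. Its derivatives give $\binom{k-l+n-1}{n-1}$ independent relations among the $\binom{k+n-1}{n-1}$ Taylor coefficients. The rank is therefore $O(k^{n-2})$. ∎

### 2.5. A lower bound on $e_m(d^2;B\times B)$

By (1), the kernel of $SO(n)$ restricts locally to a multiple of that of $Grass(2,n)$, or of $Grass(1,3)$ when $n=3$. It therefore suffices to treat the Grassmannians and $P_n$.

For $Grass(p,n)$, let $T$ be the space of real $p\times q$ matrices and $\chi(Z,t)=\det(t^2I-ZZ^T)$. For $P_n$, let $T$ be the space of symmetric matrices and $\chi(Z,t)=\det(tI-Z)$. Put $b_0=\operatorname{diag}(1,2,\dots)\in T$. Let $t(Z)$ be the analytic root of $\chi$ with $t(b_0)=1$; it is a singular value or an eigenvalue. Define
$$r_j=\dim\operatorname{span}\{\partial^\alpha t:|\alpha|=j\}.$$

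**Lemma 6.** *We have $r_0+\dots+r_k\ge ck^\kappa$.*

*Proof.* Since $t$ is homogeneous, $J=\{P:P(\partial)t=0\}$ is a homogeneous ideal, and $r_j$ is the Hilbert function of its quotient ring. Let $V(J)$ be its complex zero set. It suffices to show that $\dim V(J)\ge\kappa$.

Continue $t$ through complex diagonal matrices, and then along orbits of $SO(p)\times SO(q)$, or of $SO(n)$. This reaches, up to sign, every singular value or eigenvalue of every generic real matrix. So $J$ annihilates all of them, and is stable under the full orthogonal groups. If a homogeneous $P\in J$ is nonzero at a real point $W$, the group average of $P\bar P$ lies in $J$ and is positive at $W$. Hence *a real point lies in $V(J)$ whenever all homogeneous invariants in $J$ vanish there.*

*The case $p=1$.* Here $t=|Z|$ on $\mathbf R^q$, and $\Delta|Z|^a=a(a+q-2)|Z|^{a-2}$. If $q$ is even, no power of $\Delta$ annihilates $t$. So $J=0$ and $\dim V(J)=n-1$. If $q$ is odd, every harmonic homogeneous $P$ of degree $j$ satisfies
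$$P(\partial)|Z|=\prod_{i=0}^{j-1}(1-2i)\cdot P(Z)\,|Z|^{1-2j}.$$
Hence $r_j\ge cj^{q-2}$, which gives the exponent $n-2$.

*The case $p=2$.* Combine the rows of $Z$ into $w=z_1+iz_2\in\mathbf C^q$. In terms of the singular values $t_1>t_2$, the invariants are generated by
$$\nu=|w|^2=t_1^2+t_2^2,\qquad N=|w\cdot w|^2=(t_1^2-t_2^2)^2.$$
The corresponding operators are $\mathcal L=\partial_w\cdot\partial_{\bar w}$ and $\mathcal E=(\partial_w\cdot\partial_w)(\partial_{\bar w}\cdot\partial_{\bar w})$. Direct differentiation gives
$$\mathcal L(N^\alpha\nu^\beta)=4\alpha^2N^{\alpha-1}\nu^{\beta+1}+\cdots,$$
$$\mathcal E(N^\alpha\nu^\beta)=16\alpha^2(\alpha+\beta-1+\tfrac q2)^2N^{\alpha-1}\nu^\beta+\cdots,$$
where the dots contain higher powers of $N$. Also $t_1-t_2=2^{-1/2}N^{1/2}\nu^{-1/2}+\cdots$.

Consequently, for $a+2b=s$, the expansion of $\mathcal L^a\mathcal E^b(t_1-t_2)$ contains no power of $N$ below $N^{1/2-s+b}$. The coefficient of that power is a nonzero multiple of
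$$\nu^{a-1/2}\prod_{i=0}^{b-1}\big(\tfrac q2-1-i\big)^2.$$
Suppose that a nontrivial combination $\sum_b c_b\mathcal L^{s-2b}\mathcal E^b$ annihilates $t_1-t_2$. The product must then vanish for the least $b$ with $c_b\ne0$. For odd $q$ this is impossible, so $V(J)$ contains every matrix. For even $q$ it forces $c_0=0$. All homogeneous invariants in $J$ are then divisible by $N$, so $V(J)$ contains the real matrices with $t_1=t_2$.

*The case $p\ge2$.* Let $Z_0$ be block diagonal, with a zero block of size $2\times(q-p+2)$ and a generic invertible block of size $p-2$. Let $W$ be generic, with first block $W_{11}$. By analytic perturbation theory, the two small singular values of $Z_0+\tau W$, divided by $\tau>0$, extend analytically to $\tau=0$. There they equal the singular values of $W_{11}$. So the restriction of a homogeneous $P\in J$ to the first block annihilates those singular values.

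The number $q-p+2$ has the parity of $n$. For odd $n$, the previous case and invariance show that $V(J)$ contains all real matrices of rank two, a set of dimension $2n-4$. For even $n$, it contains those whose two nonzero singular values are equal, a set of dimension $1+(2p-3)+(2q-3)-1=2n-6$.

*The case of $P_n$.* Use $Z_0=\operatorname{diag}(0,0,1,\dots,n-2)$ in the same way. The restriction of $P$ to symmetric $2\times2$ blocks annihilates the difference of their eigenvalues. This difference is a multiple of the norm of the traceless part, a vector in $\mathbf R^2$. By the case $p=1$, $q=2$, the polynomial $P$ vanishes on traceless blocks. Their conjugates form a set of dimension $1+(n-1)+(n-2)=2n-2$. ∎

Linear independence alone gives no lower bound on $e_m$. We make it quantitative by an integrality argument of the kind used in transcendence theory.

**Lemma 7.** *Form the matrix of coefficients of $a^\alpha(b-b_0)^\beta$ in $t(b-a)$, with rows $|\alpha|=j$ and columns $|\beta|\le Cj$. It has a minor of size $r_j$ and modulus at least $e^{-C'jr_j}$, where $C'$ is independent of $j$.*

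*Proof.* For $j=0$ this is the equality $t(b_0)=1$. Let $P$ be homogeneous of degree $j\ge1$. Implicit differentiation gives $P(\partial)t=R(Z,t)/\chi_t(Z,t)^{2j}$, where $R$ is a polynomial of degree $O(j)$.

Suppose this function is nonzero. Since $\chi$ is homogeneous and monic in $t$, the product of $R(Z,t')$ over the algebraic conjugates $t'$ of $t$ is a nonzero polynomial in $Z$ of degree $O(j)$. Its factors are locally bounded. Hence $P(\partial)t$ vanishes at $b_0$ to order at most $Cj$, and the matrix has rank $r_j$.

The polynomial $\chi$ has integer coefficients, and $D=\chi_t(b_0,1)$ is a nonzero integer. Solving $\chi=0$ recursively shows that the Taylor coefficients of $t$ of order $s\ge1$ lie in $D^{1-2s}\mathbf Z$ (Eisenstein's argument). So all entries of the matrix have a common denominator at most $e^{C'j}$. Any nonzero minor of size $r_j$ satisfies the bound. ∎

*Proof of the lower bound in Theorem 2.*

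*Step 1: a single angle.* On the Grassmannian, represent two subspaces near $o$ as the row spaces of $(I\ \ a)$ and $(I\ \ b)$. The numbers $\cos^2\theta_i$ are the eigenvalues of
$$(I+aa^T)^{-1}(I+ab^T)(I+bb^T)^{-1}(I+ba^T). \tag{6}$$
At $(\tau a,\tau b)$, this matrix is $I-\tau^2(b-a)(b-a)^T+O(\tau^4)$. On $P_n$, let the $\theta_i$ be the logarithms of the eigenvalues of $(I+a)^{-1}(I+b)$. In both cases $d^2=\sum\theta_i^2$, and one branch satisfies
$$\theta_1(\tau a,\tau b)=\tau\,\Theta(\tau,a,b),\qquad\Theta(0,a,b)=t(b-a),$$
with $\Theta$ holomorphic near $(0,0,b_0)$.

Fix a small $\tau_0>0$, and consider
$$K\big(a,(\tau,b)\big)=\theta_1(a,\tau b)=\tau\,\Theta(\tau,a/\tau,b).$$
This kernel is holomorphic for $a$ near $0$, $\tau_0/2<|\tau|<2\tau_0$ and $b$ near $b_0$. We measure $e_m(K)$ on a slightly smaller compact product of the same shape.

*Step 2: a large determinant.* The coefficient of $a^\alpha\tau^{1-j}(b-b_0)^\beta$ in $K$ is zero for $|\alpha|<j$. For $|\alpha|=j$, it is the entry considered in Lemma 7. Collect the rows and columns chosen by that lemma for $j=0,\dots,k$. This gives a block triangular matrix $A$ of size $r=r_0+\dots+r_k$, with $|\det A|\ge e^{-Ckr}$.

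By Cauchy's formula, the rows and columns arise by integrating $K$ against measures of total variation at most $e^{Ck}$ on fixed tori. Since $r$ is polynomially bounded in $k$, we have $\|A\|\le e^{Ck}$. Comparison with the determinant shows that at least $r/2$ singular values of $A$ are at least $e^{-3Ck}$.

A rank $m$ approximation of $K$ with error $\eta$ gives one of $A$ with error at most $e^{Ck}\eta$ in operator norm. By Lemma 6, we can choose $k=O(m^{1/\kappa})$ with $r/2>m$. Hence $e_m(K)\ge\exp(-Cm^{1/\kappa})$. By Lemma 3, a bound of this form also holds near $a=0$, $(\tau,b)=(\tau_0,b_0)$, where $K$ is a pullback of $\theta_1$. So, on a small closed product neighborhood of $(0,\tau_0b_0)$,
$$e_m(\theta_1)\ge\exp(-Cm^{1/\kappa}). \tag{7}$$

*Step 3: return to the squared distance.* On the Grassmannian, write $\tau_0b_0=\operatorname{diag}(\tan\theta_i)$. Keep the other angles fixed, and move $\theta_1$ to $\theta_1+\pi$ through complex values. Choose the path to avoid the discrete set where $2\theta_1$ or some $\theta_1\pm\theta_j$, $j>1$, lies in $\pi\mathbf Z$.

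The matrix $b=\operatorname{diag}(\tan\theta_i)$ then describes a closed loop. Along it, the eigenvalues of (6) at $a=0$ are simple and differ from $0$ and $1$. So all the $\theta_i(a,b)$ continue holomorphically along a finite chain of overlapping product domains. We do the same with $\theta_1-\pi$. On $P_n$, we use $b=\operatorname{diag}(e^{\theta_i}-1)$ and the period $2\pi i$, again keeping the eigenvalues simple.

Write $\varpi$ for the period. We obtain two continuations of $d^2$,
$$K_\pm=d^2\pm2\varpi\theta_1+\varpi^2,\qquad\text{with}\qquad K_+-K_-=4\varpi\theta_1 .$$
For small $\tau_0$, both chains start at an interior point of $B\times B$. Applying Lemma 3 along each chain gives, for some $\gamma>0$,
$$e_{2m}(\theta_1)\le e_m(K_+)+e_m(K_-)\le Cm^C\,e_m(d^2;B\times B)^\gamma .$$
Together with (7), this proves the lower bound. ∎

## 3. Applications

### 3.1. Application to Estimators with Fixed Memory

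In Lemma 2 the block length $L$ can be arbitrarily large. The Borsuk–Ulam argument therefore gives the following.

**Corollary.** *Every recursion with $m\ge1$ registers has error at least $\exp(-Cm^{1/\kappa})$ on arbitrarily long streams in $B$.*

GiFME is such a recursion, with $m=p(n-p)$. Its worst-case distance from the finite sample FM thus does not tend to zero. No change of step sizes, and no fixed number of continuously updated auxiliary variables, can make it do so.

### 3.2. Application to Distance Matrices

By Theorem 2, the matrix of squared distances between any number of points of $B$ is entrywise within $\varepsilon$ of a matrix of rank $O(\log^\kappa(1/\varepsilon))$. By Lemma 1(b), some point sets require this order. The table compares $\kappa$ with the dimension. The first column is the manifold used for the synthetic experiments in [6].

| $M$ | $Grass(10,100)$ | $Grass(50,100)$ | $Grass(3,7)$ | $Grass(3,8)$ | $SO(3)$ | $P_3$ |
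|---|---|---|---|---|---|---|
| $\dim M$ | 900 | 2500 | 12 | 15 | 3 | 6 |
| $\kappa$ | 194 | 194 | 10 | 10 | 2 | 4 |

## 4. Conclusions

We determined the memory needed to compute the FM in one pass on real Grassmannians, spheres, rotation groups and positive definite matrices. The contributions are (i) an order-independent recursion that reaches any prescribed accuracy, (ii) matching lower bounds in registers and in bits, and (iii) the exact exponent of the numerical rank of the squared distance. On the Grassmannian this exponent is linear in $n$ and takes the same value for all $2\le p\le n-2$.

The results concern a fixed manifold as $\varepsilon\to0$. We have not tracked the dependence of the constants on $p$ and $n$, nor optimized the time needed to choose the landmarks and read out the estimate. Outside the second row of Theorem 1, the exponent equals $2h-2$, where $h$ is the Coxeter number of $\mathfrak{so}_n$ or $\mathfrak{sl}_n$. It remains to find the corresponding formula for all symmetric spaces.
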